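# A Fourth-Root Signal Threshold for Variable Importance Based on All-Subset Model Averaging in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable importance based on model averaging (VIMA) scores a covariate by the total cross-validation weight of the candidate models that contain it. We ask how strong an effect must be for this score to tend to one when all subsets of $p$ covariates are averaged. We work in Gaussian additive partial linear models with bounded mean square signal, negligible spline approximation error, a well-conditioned design and folds of leverage $O(n^{-1/2})$. For linear effects and $p=n^{o(1)}$, the answer changes at $p\asymp\log n$. Coefficients of size $n^{-a}$ suffice for every $a<1/2$ when $p=o(\log n)$, and for every $a<1/4$ in general. The exponent $1/4$ cannot be improved once $p/\log n\to\infty$. For $1/4<a<1/2$, we construct linear models in which every nonzero coefficient is at least $n^{-a}$ and the covariance matrix of the covariates tends to the identity in operator norm. In these models the average importance of the active covariates tends to zero, while that of the inactive covariates tends to about $0.15$. The cause is that residuals of underfitted models can cancel to an extent exponential in $p$. A nested candidate list, or a modified weight criterion, removes this loss of sensitivity.

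## 1 Introduction

Generalized additive partial linear models combine smooth and linear effects, and it is seldom known in advance which covariates they should contain. Model averaging addresses this uncertainty by weighting several candidates. The weights may be chosen by a Mallows criterion (Hansen, 2007) or by cross-validation (Hansen and Racine, 2012).

The weights also suggest a measure of relevance: add up the weights of the models that contain a given covariate. This has been done with information-criterion and related weights (Burnham and Anderson, 2002; Ye, Yang and Yang, 2018). Chen, Liao, Xu and Yang (2022) did it with multifold cross-validation (CV) weights and called the result VIMA. Their Corollary 3.1 gives conditions under which every active covariate has importance tending to one. Their Remark 3.3 proposes VIMA over all subsets as a screening tool, and names computation as its drawback.

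Such a guarantee rests on the weights of underfitted models tending to zero. For nested linear models the weights are well understood; see Zhang and Liu (2019), Fang, Yuan and Tian (2023), and Xu and Zhang (2024). For non-nested lists, the usual approach is to assume that averages of misspecified models have sufficiently large risk (Zhang and Liu, 2023). Condition 11 of Chen et al. (2022) plays this role. Recent work on all-subset averaging concerns prediction risk (Peng, Li and Yang, 2023; Cui and Yang, 2026).

To our knowledge, this literature has not asked the following question.

> How large must the effect of a covariate be before all-subset VIMA is guaranteed to detect it?

One might expect the answer to be slightly more than the standard error $n^{-1/2}$, at least for nearly orthogonal covariates. In general it is not. We treat Gaussian responses with the identity link, under Conditions 1–3 of Section 3. Our contributions are as follows.

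1. We give two upper bounds on the importance lost by active covariates, for both spline and linear effects. They need no separation assumption on averages of wrong models. For $p=n^{o(1)}$ linear effects, coefficients of size $n^{-a}$ are detected if $a<1/4$, or if $a<1/2$ and $p=o(\log n)$.

2. We show by a linear construction that the first bound has the right power of $n$, and that the exponential dependence on $p$ in the second is necessary. If $p/\log n\to\infty$, $p=n^{o(1)}$ and $1/4<a<1/2$, then screening by any fixed VIMA cutoff can return a list made up almost entirely of inactive covariates.

3. We show that detection at the usual scale is restored by a nested list that includes the full model, or by the Q-aggregation form of the CV criterion.

Section 2 defines the weights and the importance measure. Section 3 states the main results, and Section 4 treats the two remedies. Section 5 concludes. All proofs are in the Supplementary Material that follows it.

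## 2 Model Averaging and Variable Importance

We observe $y=\eta+\varepsilon\in\mathbb R^n$, where $\varepsilon\sim N(0,I_n)$ and

$$
\eta_i=\beta_0+\sum_{j=1}^{d_1}h_j(x_{ij})+\sum_{j=d_1+1}^{p}\beta_jx_{ij}.
$$

Covariate $j$ is represented by an $n\times v_j$ matrix $X_j$ with centered columns. This matrix holds a spline basis for $j\le d_1$ and a single column for $j>d_1$. The design is nonstochastic unless stated otherwise. Put

$$
X=(X_1,\ldots,X_p),\qquad D=\sum_{j=1}^pv_j,\qquad \Sigma=X^{\mathrm T}X/n,\qquad \Omega=\Sigma^{-1}.
$$

Let $P$ be the projection on the span of the intercept and $X$. The rescaled coefficient vector and its least squares estimator are

$$
\theta=\sqrt n\,(X^{\mathrm T}X)^{-1}X^{\mathrm T}\eta,\qquad
\hat\theta=\sqrt n\,(X^{\mathrm T}X)^{-1}X^{\mathrm T}y .
$$

Thus $z=\hat\theta-\theta\sim N(0,\Omega)$. Write $\theta_j$ for the block belonging to covariate $j$, and call $t_j=\|\theta_j\|$ its *strength*. If all effects are linear, then $D=p$ and $t_j=\sqrt n|\beta_j|$. In that case we write $T=\{j:\beta_j\ne0\}$ and $F=\{j:\beta_j=0\}$. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm.

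### 2.1 Candidate Models and Weight Choice

We index a candidate by the set $A\subseteq\{1,\ldots,p\}$ of covariates that it **omits**, so $A=\emptyset$ is the full model. Every candidate has an intercept, and $P_A$ denotes its hat matrix. All subsets are candidates. The results hold whether or not the intercept-only model is included.

Split the observations into folds $\mathcal I_1,\ldots,\mathcal I_K$ of size $m$. Let $\tilde\eta_A$ be the vector of predictions from model $A$, with each fold predicted from the remaining folds. For Gaussian responses, the criterion of Chen et al. (2022) is equivalent to minimizing

$$
CV(w)=\Big\|y-\sum_Aw_A\tilde\eta_A\Big\|^2
$$

over $\mathcal W=\{w:w_A\ge0,\ \sum_Aw_A=1\}$. Let $\hat w$ be any minimizer.

### 2.2 Variable Importance

**Definition 2.1** (Chen et al., 2022). For $w\in\mathcal W$, put $V_j(w)=\sum_{A\not\ni j}w_A$. The VIMA importance of covariate $j$ is $V_j=V_j(\hat w)$.

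In a linear model, let $\hat w_{\rm cor}$ be the total weight of the correct candidates, namely those with $A\cap T=\emptyset$. Then

$$
1-\sum_{j\in T}(1-V_j)\le\hat w_{\rm cor}\le\min_{j\in T}V_j. \tag{2.1}
$$

## 3 Theoretical Results for Variable Importance

Limits are taken as $n\to\infty$, and the model and $p$ may change with $n$. The letter $C$ denotes a constant that does not depend on $n$.

### 3.1 Signal Strength Sufficient for Detection

**Condition 1.** $\|\eta\|^2\le Cn$ and $\|(I-P)\eta\|^2\le CD$.

**Condition 2.** The diagonal blocks of $P$ satisfy $\max_k\|P_{\mathcal I_k\mathcal I_k}\|\le Cn^{-1/2}$.

**Condition 3.** $\|\Sigma-I\|\le\delta$ for a fixed $\delta\in(0,1)$.

Condition 1 bounds the signal and requires that the spline approximation error not dominate the estimation error. Its second part is automatic for linear effects.

Condition 2 is a leverage version of Condition 4 in Chen et al. (2022). It implies $D=O(\sqrt n)$, by taking traces. It holds with probability tending to one for independent Gaussian covariate vectors when $m,p=O(\sqrt n)$.

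Condition 3 covers every design with condition number at most a fixed $\kappa>1$. Indeed, multiplying all columns by a common constant changes no fitted value, and it allows us to take $\delta=(\kappa-1)/(\kappa+1)$.

**Theorem 3.1.** *Let $\Lambda=(1+\delta^2)/(1-\delta^2)$. Under Conditions 1–3,*

$$
\sum_{j=1}^p(1-V_j)\,t_j^2=O_p\big(\sqrt{nD}\big) \tag{3.1}
$$

*and*

$$
\sum_{j=1}^p(1-V_j)\,t_j=O_p\big(\sqrt{pD}\,\Lambda^{p/2}\big). \tag{3.2}
$$

Theorem 3.1 shows that $V_j\to1$ in probability as soon as $t_j$ is of larger order than either $(nD)^{1/4}$ or $\sqrt{pD}\,\Lambda^{p/2}$. No lower bound on the other effects is needed. For fixed $p$, it is enough that $t_j/\sqrt D\to\infty$.

The first bound involves a fourth root of $n$, and the second is exponential in $p$. We show next that neither feature is an artifact of the proof.

### 3.2 Sharpness and Reversal of the Ranking

For a linear effect, put $V_j^*=(1-\hat\theta_j^{-2})_+$. This is the importance given by the Mallows criterion in an orthonormal design. It is also the shrinkage factor of the nonnegative garrote (Breiman, 1995).

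**Theorem 3.2.** *Fix $\delta\in(0,1)$ and $\epsilon\in(0,1/4)$. There is a constant $c=c(\delta,\epsilon)>0$ with the following property. Suppose that $p\to\infty$, that $m,p=O(\sqrt n)$, and that $\tau=\tau_n\to\infty$ satisfies*

$$
\tau\le\min\big\{e^{cp},\ (n/p)^{1/4-\epsilon}\big\}. \tag{3.3}
$$

*Then, for all large $n$, there are a covariance matrix $\Gamma$ with $\|\Gamma-I\|<\delta$ and a vector $\beta\in\mathbb R^p$ with $\|\beta\|\le1$ such that:*

*(i) $\lceil p/2\rceil$ entries of $\beta$ are at least $\tau/\sqrt n$, and the others are zero;*

*(ii) if the covariate vectors $x_i$ are independent $N(0,\Gamma)$, independent of $\varepsilon$, and $\eta_i=x_i^{\mathrm T}\beta$, then with probability tending to one Conditions 1–3 hold and*

$$
\sum_{j\in T}V_j+\sum_{j\in F}(V_j-V_j^*)^2\le\epsilon p. \tag{3.4}
$$

*When $p=o(\log n)$, one may take $c=c_0\epsilon\delta^2$ for an absolute constant $c_0>0$.*

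The two theorems can be compared through the lost share of importance, $p^{-1}\sum_{j\in T}(1-V_j)$, in linear models.

- Suppose $p\to\infty$, $p=o(\log n)$ and $\delta\le1/2$. The share tends to zero if $\min_Tt_j\gg\exp(4\delta^2p/3)$. It can stay above $1/2-\epsilon$ when $\min_Tt_j\ge\exp(c_0\epsilon\delta^2p)$. The logarithm of the required strength is therefore of order $\delta^2p$.

- Suppose $p/\log n\to\infty$ and $p=O(\sqrt n)$. The share tends to zero if $\min_T|\beta_j|\gg(np)^{-1/4}$. It can stay above $1/2-\epsilon$ when $\min_T|\beta_j|\ge(np)^{-1/4}(n/p)^{-\epsilon}$.

For subpolynomial $p$ we obtain a threshold for detecting every active covariate. Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

**Corollary 3.1.** *Suppose that all effects are linear, $p=n^{o(1)}$, and $0<a<1/2$.*

*(i) Assume Conditions 1–3 and $\min_{j\in T}|\beta_j|\ge n^{-a}$. If $a<1/4$ or $p=o(\log n)$, then $\min_{j\in T}V_j\to1$ and $\hat w_{\rm cor}\to1$ in probability.*

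*(ii) Suppose that $a>1/4$, $p/\log n\to\infty$ and $m=O(\sqrt n)$. There are models with independent $N(0,\Gamma)$ covariate vectors, $\|\Gamma-I\|\to0$, $\|\beta\|\le1$, $|T|=\lceil p/2\rceil$ and $\min_{j\in T}|\beta_j|\ge n^{-a}$, for which*

$$
\frac1{|T|}\sum_{j\in T}V_j\xrightarrow{P}0,\qquad
\frac1{|F|}\sum_{j\in F}V_j\xrightarrow{P}4\{1-\Phi(1)\}-2\varphi(1)\approx0.151 .
$$

*In these models $\hat w_{\rm cor}\to0$ in probability. For each fixed $x\in(0,1)$, the proportion of inactive covariates in $\{j:V_j>x\}$ tends to one in probability.*

The models in part (ii) are easy for other methods. The rule $|\hat\theta_j|>\log n$ recovers $T$ exactly with probability tending to one. Prediction is not the problem either: the averaged fit is within squared distance $O_p(p)$ of the full least squares fit. What fails is the reading of the weights as evidence about covariates.

**Remark 3.1.** The construction arranges the active covariates in layers of decreasing strength. Most of the weight is placed on models that omit nearly all of the last layer, which contains nearly all active covariates. Their residual is cancelled by small weights on models that also omit a covariate from the preceding layer. The new residual is cancelled in the same way, and so on.

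Adjacent layers are linked in the precision matrix by a Hadamard pattern. The mixed signs of this pattern keep the design nearly orthogonal. A subset model, however, can select links of just one sign. This makes the uncancelled residual shrink by a constant factor at each layer.

**Remark 3.2.** There is no conflict with Corollary 3.1 of Chen et al. (2022), which assumes a separation condition and a fixed number of covariates.

## 4 Variable Importance with Screening or a Modified Criterion

The distance correlation screening of Chen et al. (2022) produces a nested list that ends in the full model. It was introduced to save computation, but it also prevents the cancellation above.

Another option is to keep all subsets and minimize

$$
CV(w)+\sum_Aw_A\|y-\tilde\eta_A\|^2. \tag{4.1}
$$

This is the Q-aggregation criterion of Rigollet (2012) and Dai, Rigollet and Zhang (2012), applied to the CV predictions.

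**Theorem 4.1.** *Assume Conditions 1–3.*

*(i) Let $\hat w^{d}$ minimize $CV$ over a nested list that contains the full model. The list may depend on the data. Then $\sum_j\{1-V_j(\hat w^d)\}^2t_j^2=O_p(D)$.*

*(ii) Let $\check w$ minimize (4.1) over $\mathcal W$. Then $\sum_j\{1-V_j(\check w)\}t_j^2=O_p(D)$.*

Under either procedure, the importance of covariate $j$ tends to one whenever $t_j/\sqrt D\to\infty$. For $p=n^{o(1)}$ linear effects, coefficients of size $n^{-a}$ are therefore detected for every $a<1/2$. The theorem makes no claim about the importance of inactive covariates.

## 5 Conclusion

For Gaussian linear models with well-conditioned designs and $p=n^{o(1)}$, the coefficient size needed by all-subset VIMA is at most $n^{-1/2+o(1)}$ when $p=o(\log n)$. In the worst case it is $n^{-1/4+o(1)}$ when $p/\log n\to\infty$. Below the latter threshold, VIMA can favor noise over highly significant covariates. The two procedures of Section 4 keep active covariates detectable at the usual scale.

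The negative results are asymptotic worst-case statements, and the constants in the construction are large. We have not determined the exact exponent when $p\asymp\log n$, nor the threshold for an individual covariate when $p$ is a power of $n$. Non-Gaussian responses and other links are not treated.

## Supplementary Material

### S.1 Preliminaries

For a nonempty $A$, let $M_A=(\Omega_{AA})^{-1}$. By Condition 3 and eigenvalue interlacing, $\|M_A-I\|\le\delta$. Let $g_A\in\mathbb R^D$ equal $M_A\hat\theta_A$ on the blocks in $A$ and zero elsewhere, and put $g_\emptyset=0$. Define

$$
r_A=(P-P_A)y,\qquad r(w)=\sum_Aw_Ar_A,\qquad g(w)=\sum_Aw_Ag_A.
$$

The formula for restricted least squares gives $r_A=n^{-1/2}X\Omega g_A$. Hence

$$
\|r(w)\|^2=g(w)^{\mathrm T}\Omega g(w),\qquad
\|r_A\|^2=\hat\theta^{\mathrm T}g_A\ge(1-\delta)\sum_{j\in A}\|\hat\theta_j\|^2. \tag{S.1}
$$

Averaging the second relation over $A$ yields

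$$
(1-\delta)\sum_Aw_A\|\hat\theta_A\|^2
=(1-\delta)\sum_j\{1-V_j(w)\}\|\hat\theta_j\|^2
\le\hat\theta^{\mathrm T}g(w)\le\|\hat\theta\|\,\|g(w)\|. \tag{S.2}
$$

Conditions 1 and 3 also give $\|z\|^2=O_p(D)$ and $\|\hat\theta\|=O_p(\sqrt n)$.

Put $e=(I-P)y$ and

$$
B(w)=\|r(w)\|^2+2\sum_jv_jV_j(w).
$$

The next lemma is a form of the familiar link between CV and the Mallows criterion that is uniform over all subsets.

**Lemma S.1.** *Under Conditions 1 and 2,*

$$
\sup_{w\in\mathcal W}\frac{\big|CV(w)-\|e\|^2-B(w)\big|}{\sqrt D+\|r(w)\|}=O_p(1).
$$

*Consequently, any $w$ whose CV value is at most that of the full model satisfies $\|r(w)\|=O_p(\sqrt D)$.*

*Proof.* Let $\ell=\max_k\|P_{\mathcal I_k\mathcal I_k}\|$. Then $\ell=O(n^{-1/2})$ and $\ell D=O(1)$.

Let $\Delta_A$ be the block diagonal part of $P_A$ with respect to the folds, and put $Q_A=(I-\Delta_A)^{-1}-I$. Write $D_A=\sum_{j\notin A}v_j$. We have $0\preceq P_A\preceq P$ and $\operatorname{tr}\Delta_A=D_A+1$. Therefore, for large $n$ and uniformly in $A$,

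$$
Q_A\succeq0,\qquad \|Q_A\|\le2\ell,\qquad \operatorname{tr}Q_A=D_A+O(1),\qquad \|Q_A\|_{\rm F}^2=O(1).
$$

The block deletion formula gives

$$
y-\tilde\eta_A=e+r_A+q_A,\qquad q_A=Q_A(e+r_A).
$$

Here $\max_A\|q_A\|\le2\ell\|y\|=O_p(1)$. Since $e$ is orthogonal to every $r_A$,

$$
CV(w)=\|e\|^2+\Big\|r(w)+\sum_Aw_Aq_A\Big\|^2+2\sum_Aw_Ae^{\mathrm T}q_A.
$$

The middle term is $\|r(w)\|^2+O_p(1)\{1+\|r(w)\|\}$. Also $\sum_Aw_AD_A=\sum_jv_jV_j(w)$. It thus suffices to prove that $\max_A|e^{\mathrm T}q_A-D_A|=O_p(\sqrt D)$.

Write $e_0=(I-P)\varepsilon$ and $e_1=(I-P)\eta$. Then

$$
e^{\mathrm T}q_A=e_0^{\mathrm T}Q_Ae_0+e_0^{\mathrm T}Q_A(e_1+r_A)+e_1^{\mathrm T}q_A.
$$

The last term is uniformly $O_p(\sqrt D)$ by Condition 1.

The vector $e_0$ is independent of $Py$, and $Py$ determines every $r_A$. Given $Py$, the second term is therefore centered normal with standard deviation at most $2\ell(\|e_1\|+\|Py\|)=O_p(1)$. Its maximum absolute value over the at most $2^p$ sets is $O_p(\sqrt p)$.

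The first term has mean $\operatorname{tr}Q_A-\operatorname{tr}(PQ_A)=D_A+O(1)$. For every $Q\succeq0$ and $x>0$, Lemma 1 of Laurent and Massart (2000) gives

$$
\Pr\big(|\varepsilon^{\mathrm T}Q\varepsilon-\operatorname{tr}Q|>2\|Q\|_{\rm F}\sqrt x+2\|Q\|x\big)\le2e^{-x}.
$$

Apply this to $(I-P)Q_A(I-P)$ and take a union bound. The maximum deviation is $O_p(\sqrt p+\ell p)=O_p(\sqrt D)$. This proves the expansion.

The full model has $r=0$ and $B=2D$. Comparison with it gives $\|r(w)\|^2\le2D+O_p(\sqrt D+\|r(w)\|)$, which proves the last assertion. $\square$

### S.2 Proof of Theorem 3.1

Lemma S.1 and (S.1) give $\|g(\hat w)\|=O_p(\sqrt D)$. Write $\hat t_j=\|\hat\theta_j\|$. By (S.2), $\sum_j(1-V_j)\hat t_j^2=O_p(\sqrt{nD})$. Since $t_j^2\le2\hat t_j^2+2\|z_j\|^2$, this proves (3.1).

For (3.2), we replace $\hat\theta$ in (S.2) by a test vector whose blocks are closer to each other in size. Relabel the covariates so that $\hat t_1\ge\cdots\ge\hat t_p$. These numbers are positive almost surely. Define

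$$
\mu_j=\min_{i\ge j}\frac{\Lambda^{(p-i)/2}}{\hat t_i},\qquad \omega_j=\mu_j\hat t_j.
$$

Then $\mu_j$ is nondecreasing in $j$, and $1\le\omega_j\le\Lambda^{(p-j)/2}$.

Fix $j$, and let $j'$ be the largest index with $\mu_{j'}=\mu_j$. The minimum defining $\mu_{j'}$ is attained at $j'$, so $\omega_j\ge\omega_{j'}=\Lambda^{(p-j')/2}$. It follows that

$$
\sum_{i:\,\mu_i>\mu_j}\omega_i^2\le\sum_{i>j'}\Lambda^{p-i}\le\frac{\omega_j^2}{\Lambda-1}. \tag{S.3}
$$

Now fix $A$ and put $S_A=\sum_{j\in A}\omega_j\hat t_j$. We bound $\sum_{i,j\in A}\omega_i^2\hat t_j^2$ by splitting the pairs $(i,j)$ into two groups.

If $\mu_i\le\mu_j$, then

$$
\omega_i^2\hat t_j^2=\frac{\mu_i}{\mu_j}(\omega_i\hat t_i)(\omega_j\hat t_j)\le(\omega_i\hat t_i)(\omega_j\hat t_j).
$$

These pairs contribute at most $S_A^2$. By (S.3), the other pairs contribute at most $(\Lambda-1)^{-1}\sum_{j\in A}\omega_j^2\hat t_j^2\le(\Lambda-1)^{-1}S_A^2$. Hence

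$$
\Big(\sum_{i\in A}\omega_i^2\Big)\Big(\sum_{j\in A}\hat t_j^2\Big)\le\frac{\Lambda}{\Lambda-1}S_A^2=\frac{1+\delta^2}{2\delta^2}S_A^2 .
$$

Let $\psi$ have blocks $\psi_j=\mu_j\hat\theta_j$, and put $c_\delta=1-\sqrt{(1+\delta^2)/2}>0$. Because $\|M_A-I\|\le\delta$,

$$
\psi^{\mathrm T}g_A\ge S_A-\delta\|\psi_A\|\,\|\hat\theta_A\|\ge c_\delta S_A\ge c_\delta\sum_{j\in A}\hat t_j .
$$

The vector $\psi$ does not depend on $A$. Averaging with the weights $\hat w$ therefore gives

$$
c_\delta\sum_j(1-V_j)\hat t_j\le\|\psi\|\,\|g(\hat w)\|\le\sqrt p\,\Lambda^{p/2}\|g(\hat w)\|.
$$

Finally, $\sum_j|t_j-\hat t_j|\le\sqrt p\,\|z\|=O_p(\sqrt{pD})$. This proves (3.2). $\square$

### S.3 Proof of Theorem 3.2

**Step 1: The covariance matrix.** Put $\rho=\epsilon/12$. For a power of two $H$, define

$$
G=\delta\sqrt H/16,\qquad \nu=\log H/\log G.
$$

As $H\to\infty$, we have $\nu\to2$. Fix $H$ so large that $G\ge2$ and $\nu(1/4-\epsilon)<1/2$, and set $c=\rho\log G/(4H)$. By (3.3),

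$$
\sqrt p\,\tau^\nu=o(\sqrt n). \tag{S.4}
$$

If $p=o(\log n)$, take instead the least power of two for which $G\ge2$. Then $H<2048/\delta^2$, so $c\ge c_0\epsilon\delta^2$ for an absolute $c_0>0$. Relation (S.4) still holds, because $\tau\le e^{cp}=n^{o(1)}$.

Let $L$ be the least integer with

$$
G^{L-1}\ge4\tau/(\delta\rho). \tag{S.5}
$$

Since $\log\tau\le cp$, we have $2HL\le\rho p/2+O(1)\le\rho p$ for large $n$.

Choose $T$ of size $\lceil p/2\rceil$, and let $F$ be its complement. Divide $T$ into layers $\mathcal L_1,\ldots,\mathcal L_L$ of size $2H$ and a last layer $\mathcal L_{L+1}$ of size $s=|T|-2HL$.

Take a Hadamard matrix $\mathsf H$ of order $H$, and put

$$
\mathsf S=\mathsf H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\alpha=\frac{\delta}{8\sqrt H},\qquad \alpha'=\frac{\delta}{4\sqrt{2Hs}}.
$$

Every row and every column of $\mathsf S$ has exactly $H$ entries equal to $+1$, and $\|\mathsf S\|=2\sqrt H$. Note also that $G=\alpha H/2$.

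Define a symmetric matrix $\Omega^0=I+E$ as follows.

- For $l<L$, the block of $E$ with rows $\mathcal L_l$ and columns $\mathcal L_{l+1}$ is $\alpha\mathsf S$.
- The block with rows $\mathcal L_L$ and columns $\mathcal L_{L+1}$ has all entries equal to $\alpha'$.
- Apart from these blocks and their transposes, $E$ is zero.

Each nonzero block has norm $\delta/4$, and $E$ is block tridiagonal. Thus $\|E\|\le\delta/2$. The matrix $\Gamma=(\Omega^0)^{-1}$ satisfies $\|\Gamma-I\|\le\delta/(2-\delta)<\delta$.

**Step 2: The coefficients.** Put $u=1-2\rho$ and $R=2u/\rho$. Define

$$
\gamma_L=(1+R)\tau/\alpha',\qquad b_L=\gamma_L-\alpha'sR\tau.
$$

For $l=L-1,\ldots,1$, define

$$
\gamma_l=2b_{l+1}/\alpha,\qquad b_l=\gamma_l-\alpha Hb_{l+1}.
$$

Since $\alpha'^2s\le1/2$ and $\alpha^2H\le1$, we have $\gamma_l/2\le b_l\le\gamma_l$ for every $l\le L$. In particular,

$$
b_L\ge\tau,\qquad 2b_{l+1}\le b_l\le(H/G)b_{l+1}\quad(l<L).
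$$

Let $\theta$ equal $b_l$ on $\mathcal L_l$ for $l\le L$, equal $\tau$ on $\mathcal L_{L+1}$, and vanish on $F$. Set $\beta=\theta/\sqrt n$. Then assertion (i) holds.

By the minimality of $L$, we have $G^{L-1}\le C\tau$. Also $\gamma_L\le C\tau\sqrt p$ and $H/G=G^{\nu-1}$. Therefore

$$
\|\theta\|\le C\sqrt p\,\tau(H/G)^{L-1}\le C\sqrt p\,\tau^\nu=o(\sqrt n)
$$

by (S.4). Hence $\|\beta\|\le1$ for large $n$.

**Step 3: Cancellation.** For $\vartheta\in\mathbb R^p$, let $g_A^0(\vartheta)$ equal $(\Omega^0_{AA})^{-1}\vartheta_A$ on $A$ and zero elsewhere. This map is linear and has norm at most $2$.

For $i\in\mathcal L_l$ with $l\le L$, define

$$
A_i=\{i\}\cup\{k\in\mathcal L_{l+1}:E_{ik}>0\}.
$$

Multiplication by $\Omega^0_{A_iA_i}$ verifies the following.

- If $l<L$, then $g^0_{A_i}(\theta)$ equals $\gamma_l$ at $i$ and $-b_{l+1}$ at the other $H$ members of $A_i$.
- If $l=L$, then $g^0_{A_i}(\theta)$ equals $\gamma_L$ at $i$ and $-R\tau$ throughout $\mathcal L_{L+1}$.

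Give each $A_i$ with $i\in\mathcal L_l$ the weight $\pi_l$, where

$$
\pi_L=\frac{\rho}{4H},\qquad \pi_l=\frac{\pi_{l+1}\gamma_{l+1}}{Hb_{l+1}}\quad(l<L).
$$

Then $\pi_l\le2\pi_{l+1}/H\le\pi_{l+1}/2$. The total weight $W=2H\sum_l\pi_l$ is therefore at most $\rho$. Moreover, $\pi_l\gamma_l=\pi_{l+1}\gamma_{l+1}/G$.

Consider the vector $\sum_{l\le L}\sum_{i\in\mathcal L_l}\pi_lg^0_{A_i}(\theta)$. Its coordinates are as follows.

- On $\mathcal L_{l+1}$, for $1\le l<L$, each coordinate is $\pi_{l+1}\gamma_{l+1}-H\pi_lb_{l+1}=0$.
- On $\mathcal L_{L+1}$, each coordinate is $-2H\pi_LR\tau=-u\tau$.
- On $\mathcal L_1$, each coordinate is $\pi_1\gamma_1$.

Using $\rho(1+R)\le2$ and (S.5), the part on $\mathcal L_1$ has norm

$$
\sqrt{2H}\,\pi_L\gamma_LG^{1-L}
=\frac{2\rho(1+R)\tau\sqrt s}{\delta}G^{1-L}\le\rho\sqrt p. \tag{S.6}
$$

**Step 4: The random design.** Consider an $N\times p$ standard Gaussian matrix and $x>0$. With probability at least $1-2e^{-x^2/2}$, its largest singular value is at most $\sqrt N+\sqrt p+x$ and, if $N\ge p$, its smallest is at least $\sqrt N-\sqrt p-x$ (Davidson and Szarek, 2001, Theorem II.13).

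Apply this to the centered design, for which $N=n-1$, and to each fold before centering. The sample mean has norm $O_p(\sqrt{p/n})$. A union bound over the folds shows that, with probability tending to one,

$$
\|\Sigma-\Gamma\|\le C\sqrt{p/n},\qquad
\max_k\|P_{\mathcal I_k\mathcal I_k}\|\le C(m+p+\log n)/n. \tag{S.7}
$$

Also $\|\eta\|^2\le Cn$ with probability tending to one, and $(I-P)\eta=0$. Thus Conditions 1–3 hold with probability tending to one. From now on we condition on a design in these events.

We have $z\sim N(0,\Omega)$ with $\|\Omega\|\le3/2+o(1)$. Since $p\to\infty$ and $\tau\to\infty$,

$$
\Pr(\|z\|^2\le2p)\to1,\qquad \sum_kz_k^2\,1\{|z_k|>\rho\tau\}=o_p(p). \tag{S.8}
$$

**Step 5: A comparison weight vector.** We specify $w^0$ as the distribution of a random omitted set. Its parts in $T$ and in $F$ are independent.

Each $j\in F$ is omitted independently with probability $1-V_j^*$.

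The part in $T$ equals $A_i$ with the probabilities given in Step 3. With the remaining probability $1-W$, it is a subset of $\mathcal L_{L+1}$. In that case, each $k\in\mathcal L_{L+1}$ is omitted independently with conditional probability $u_k/(1-W)$, where

$$
u_k=\begin{cases}u\tau/\hat\theta_k,&|z_k|\le\rho\tau,\\ u,&|z_k|>\rho\tau.\end{cases}
$$

This is possible because $1-3\rho\le u_k\le1-\rho\le1-W$. None of these models is the intercept-only model.

Write $g^0(w)=\sum_Aw_Ag_A^0(\hat\theta)$. The matrix $\Omega^0$ is the identity on $\mathcal L_{L+1}$. The subsets of that layer therefore contribute $u_k\hat\theta_k$ to coordinate $k$ of $g^0(w^0)$, and

$$
u_k\hat\theta_k=u\tau+uz_k1\{|z_k|>\rho\tau\}.
$$

The term $u\tau$ cancels the term $-u\tau$ of Step 3. Replacing $\theta$ by $\hat\theta$ in the models $A_i$ changes their total contribution by at most $2W\|z\|$ in norm. By (S.6) and (S.8), with probability tending to one,

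$$
\|g^0(w^0)_T\|\le\rho\sqrt p+2\rho\sqrt{2p}+o_p(\sqrt p)\le4\rho\sqrt p. \tag{S.9}
$$

In addition,

$$
\sum_{j\in T}V_j(w^0)\le2HL+3\rho s\le4\rho p. \tag{S.10}
$$

**Step 6: Comparison with the CV weights.** Define

$$
B^0(w)=g^0(w)^{\mathrm T}\Omega^0g^0(w)+2\sum_jV_j(w).
$$

We first show that $B(w)-B^0(w)=o_p(p)$ at both $w=\hat w$ and $w=w^0$.

By (S.7), $\|M_A-(\Omega^0_{AA})^{-1}\|\le C\sqrt{p/n}$ uniformly in $A$. Inequality (S.2) also holds with $g^0$ in place of $g$, since $\|\Gamma-I\|\le\delta$. The Cauchy–Schwarz inequality then gives

$$
\|g(w)-g^0(w)\|\le C\sqrt{\frac pn}\Big(\sum_Aw_A\|\hat\theta_A\|^2\Big)^{1/2}
\le C\sqrt{\frac pn}\Big(\|\hat\theta\|\min\{\|g(w)\|,\|g^0(w)\|\}\Big)^{1/2}.
$$

At $\hat w$, the minimum is $O_p(\sqrt p)$ by Lemma S.1. At $w^0$, it is $O_p(\sqrt p)$ by (S.9) and the bound $\|g^0(w^0)_F\|\le\|z\|$. In both cases,

$$
\|g(w)-g^0(w)\|=O_p\{\sqrt p\,(p/n)^{1/4}\}=o_p(\sqrt p).
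$$

Together with $\|\Omega-\Omega^0\|\to0$, this proves the claim. Since $CV(\hat w)\le CV(w^0)$, Lemma S.1 now gives

$$
B^0(\hat w)\le B^0(w^0)+o_p(p). \tag{S.11}
$$

The matrix $\Omega^0$ is block diagonal with respect to $T$ and $F$, and it is the identity on $F$. Thus

$$
B^0(w)=g^0(w)_T^{\mathrm T}\Omega^0_{TT}\,g^0(w)_T+2\sum_{j\in T}V_j(w)+\sum_{j\in F}f_j\{V_j(w)\},
$$

where $f_j(x)=(1-x)^2\hat\theta_j^2+2x$. For $x\in[0,1]$,

$$
f_j(x)-f_j(V_j^*)\ge(x-V_j^*)^2 .
$$

Indeed, if $\hat\theta_j^2\ge1$, the difference is $\hat\theta_j^2(x-V_j^*)^2$. Otherwise $V_j^*=0$, and the difference is $x^2\hat\theta_j^2+2x(1-\hat\theta_j^2)\ge x^2$.

We have $V_j(w^0)=V_j^*$ on $F$, and $\|\Omega^0\|\le3/2$. Combining (S.9)–(S.11) yields

$$
2\sum_{j\in T}V_j+\sum_{j\in F}(V_j-V_j^*)^2\le24\rho^2p+8\rho p+o_p(p).
$$

With probability tending to one, the right side is at most $12\rho p=\epsilon p$. This proves (3.4). $\square$

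### S.4 Proof of Corollary 3.1

For (i), we have $t_j\ge n^{1/2-a}$ on $T$. Theorem 3.1 gives

$$
\sum_{j\in T}(1-V_j)=O_p\Big(\min\big\{\sqrt p\,n^{2a-1/2},\ p\Lambda^{p/2}n^{a-1/2}\big\}\Big).
$$

The first quantity tends to zero if $a<1/4$, and the second does so if $p=o(\log n)$. Apply (2.1).

For (ii), put $\tau=n^{1/2-a}$. For every sufficiently large fixed integer $k$, condition (3.3) holds for large $n$ with $\delta=\epsilon=1/k$. Apply Theorem 3.2, and let $k=k_n\to\infty$ slowly enough. We obtain models with $\|\Gamma-I\|\to0$ for which the left side of (3.4) is $o_p(p)$. This gives the limit over $T$. By (2.1), it also gives $\hat w_{\rm cor}\to0$.

Write $z=\Omega^{1/2}\xi$, where $\xi$ is standard normal and independent of the design. Since $\|\Omega-I\|\to0$ in probability, $\|z-\xi\|=o_p(\sqrt p)$. On $F$ we have $\hat\theta_j=z_j$, and the map $x\mapsto(1-x^{-2})_+$ is Lipschitz. Hence

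$$
p^{-1}\sum_{j\in F}\big\{V_j-(1-\xi_j^{-2})_+\big\}^2\xrightarrow{P}0.
$$

The empirical distribution of $(V_j)_{j\in F}$ therefore converges weakly, in probability, to the law of $(1-Z^{-2})_+$ with $Z\sim N(0,1)$. Integration by parts shows that the mean of this law is $4\{1-\Phi(1)\}-2\varphi(1)$.

For fixed $x\in(0,1)$, the fraction of $F$ with $V_j>x$ tends to $\Pr\{Z^2>1/(1-x)\}>0$. The corresponding fraction of $T$ tends to zero by Markov's inequality. $\square$

### S.5 Proof of Theorem 4.1

For (i), Lemma S.1 is uniform in $w$, so it applies to a data-dependent list. It gives $\|r(\hat w^d)\|^2=O_p(D)$.

If $A\subseteq A'$, then $(P-P_A)(P-P_{A'})=P-P_A$. Thus $r_A^{\mathrm T}r_{A'}=\|r_{A\cap A'}\|^2$ for any two members of a nested list. For weights supported on such a list, (S.1) gives

$$
\|r(w)\|^2=\sum_{A,A'}w_Aw_{A'}\|r_{A\cap A'}\|^2
\ge(1-\delta)\sum_j\{1-V_j(w)\}^2\|\hat\theta_j\|^2 .
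$$

Part (i) follows because $\|z\|^2=O_p(D)$.

For (ii), Lemma S.1 implies that, uniformly in $w$,

$$
CV(w)-\|e\|^2\ge\tfrac12\|r(w)\|^2-O_p(\sqrt D).
$$

Apply this at $\check w$ and at every vertex of $\mathcal W$. At the full model, criterion (4.1) equals $2\|e\|^2+O_p(D)$. It follows that $\sum_A\check w_A\|r_A\|^2=O_p(D)$. The result now follows from (S.1) and $\|z\|^2=O_p(D)$. $\square$
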